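\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Rex}{{]}{-\infty},+\infty]}
\newcommand{\lsc}{lower semicontinuous}
\newcommand{\del}{\partial}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title[A short proof of the Br{\o}ndsted-Rockafellar property]
{A short proof of the Br{\o}ndsted-Rockafellar property of subdifferentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Lassonde's theorem that the subdifferential of a
proper \lsc\ prox-bounded function on a Banach space has the
Br{\o}ndsted-Rockafellar property. The proof uses a penalty of constant slope
on a ball, and needs neither the duality operator nor a dense range theorem.
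A second use of the same argument shows that the prox-boundedness assumption
can be dropped.
\end{abstract}


\maketitle

Rockafellar \cite{Roc70} proved in 1970 that the subdifferential of a proper
\lsc\ convex function $f$ on a Banach space is maximal monotone. Simons
\cite{Sim99} gave a quantitative form of this theorem, modelled on the
approximation theorem of Br{\o}ndsted and Rockafellar \cite{BR65}: a pair which
is almost monotonically related to $\del f$ lies close to the graph of $\del f$.
Lassonde \cite[Theorem 2.4]{Las15} then obtained the same conclusion for
prox-bounded functions, convex or not, and for every subdifferential obeying
a separation principle. The purpose of this note is to simplify the proof of
Lassonde's theorem.

The argument of \cite{Las15} perturbs $f$ by a multiple of
$\frac12\|\cdot\|^2$, whose subdifferential is the duality operator $J$.
Ekeland's principle, the separation principle and the convex sum rule show
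that the operators $\del f(x+\cdot)+\lambda J$ have dense range. The distance
estimates are then extracted from the identities defining $J$, by solving a
quadratic inequality and passing to the limit. The related density theorem of
Simons and Wang \cite[Theorem 3.2]{SW15} relies on the same perturbation and
the same identities. For the maximal monotonicity of convex subdifferentials,
Ivanov and Zlateva \cite{IZ16} avoid $J$ by testing the subgradient inequality
of the quadratic penalty at its centre. With a quadratic penalty, however,
this test loses a factor $2$, which is harmless for their purpose but not for
the constants in Lassonde's theorem.

In the first section, we use the same test with a penalty which is a multiple
of the norm on the ball where the point is sought, and grows quadratically only
outside it. Nothing is lost in the test, and it forces Ekeland's point into the
ball. There the penalty has the required Lipschitz constant, which ends the
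proof. Ekeland's principle and the separation principle are each used once, as
in \cite[Proposition 2.1]{Las15}, but the convex sum rule, the operator $J$,
the dense range property and the quadratic inequality all disappear.
Perturbation by a multiple of the norm is itself classical; in the convex case
it underlies Simons's proof \cite{Sim91} of Rockafellar's theorem.

In the second section, which is not needed for Lassonde's theorem, we extend
the result to all proper \lsc\ functions. For pairs that are exactly
monotonically related to $\del f$, this is due to Jules and Lassonde \cite{JL14}.

\section{Br{\o}ndsted-Rockafellar property in the prox-bounded case}

Throughout, $X$ is a real Banach space with dual $X^*$, and $B_X$, $B_{X^*}$
are the closed unit balls. A function $f:X\to\Rex$ is \textit{proper} if
$\dom f:=\{x: f(x)<\infty\}$ is nonempty. It is \textit{prox-bounded} if
$f+(\mu/2)\|\cdot\|^2$ is bounded below for some $\mu>0$, and the infimum of
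these $\mu$ is its \textit{threshold} $\lambda_f$. We do not distinguish an
operator $T:X\rightrightarrows X^*$ from its graph. For $\eps\ge0$, the pairs
\textit{$\eps$-monotonically related} to $T$ form the set
$$
T^\eps:=\{(x,x^*)\in X\times X^*:\la z^*-x^*,z-x\ra\ge-\eps
\ \text{ for all }(z,z^*)\in T\}.
$$

The setting is that of \cite{Las15}. A \textit{subdifferential} $\del$ assigns
to each function $f$ an operator $\del f:X\rightrightarrows X^*$. For a convex
function $\varphi$ it must be the usual one,
$$
\del\varphi(z)=\{u^*\in X^*:\varphi(z)+\la u^*,y-z\ra\le\varphi(y)
\ \text{ for all }y\in X\},
$$
and it is assumed to satisfy the following axiom, as the Clarke, Michel-Penot
and Ioffe subdifferentials do.

\smallbreak
\textit{Separation Principle}.
Let $f$ and $\varphi$ be \lsc, with $\varphi$ convex and Lipschitz near
$z\in\dom f\cap\dom\varphi$. If $z$ is a local minimizer of $f+\varphi$, then
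$0\in\del f(z)+\del\varphi(z)$.

\smallbreak
The only theorem we use is Ekeland's \cite{Eke74}.

\smallbreak
\textit{Variational Principle}.
Let $h:X\to\Rex$ be \lsc\ and bounded below, let $y\in\dom h$ and let
$\delta>0$. Then there is a point $z$ with $h(z)\le h(y)$ which minimizes
$h+\delta\|\cdot-z\|$ on $X$.

\smallbreak
Lassonde's theorem is assertion (b) below, stated in \cite{Las15} for
$\lambda>\lambda_f$. The formulation (a) follows Simons \cite{Sim99}.

\begin{theorem}\label{main}
Let $f:X\to\Rex$ be proper, \lsc\ and prox-bounded. Let $\eps\ge0$ and
$(x,x^*)\in(\del f)^\eps$.

{\rm(a)} If $r,s>0$ and $rs>\eps$, there is $(z,z^*)\in\del f$ with
$\|x-z\|<r$ and $\|x^*-z^*\|\le s$.

{\rm(b)} For every $\lambda>0$, there is a sequence
$((x_n,x_n^*))_n\subset\del f$ with
$$
\lim_n\|x-x_n\|\le\sqrt{\lambda^{-1}\eps}
\quad\text{and}\quad
\lim_n\|x^*-x_n^*\|\le\sqrt{\lambda\eps},
$$
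and
$$
(x,x^*)\in\cl\left(\del f+\sqrt{\lambda^{-1}\eps}\,B_X\times
\sqrt{\lambda\eps}\,B_{X^*}\right).
$$
\end{theorem}

\begin{proof}
(a) Choose $\delta>0$ with $(s-2\delta)r>\eps$, and $\mu>0$ with
$f+(\mu/2)\|\cdot\|^2$ bounded below. Consider the convex, locally Lipschitz
function
$$
p(y):=(s-\delta)\|y-x\|+\mu\max\{\|y-x\|^2-r^2,\,0\}.
$$
Since $p(y)\ge\mu(\|y\|-\|x\|)^2-\mu r^2$, the function $f-x^*+p$ dominates a
quadratic polynomial in $\|y\|$ with leading coefficient $\mu/2$, so it is
bounded below. By the Variational Principle, some $z\in\dom f$ minimizes
$f-x^*+\psi$, where $\psi:=p+\delta\|\cdot-z\|$. The Separation Principle, with
$\varphi=\psi-x^*$, gives $z^*\in\del f(z)$ such that $x^*-z^*\in\del\psi(z)$.
By the definitions of $\psi$, of $\del\psi(z)$ and of $(\del f)^\eps$, in this
order,
\begin{equation}\label{key}
(s-2\delta)\|z-x\|\le\psi(z)-\psi(x)\le\la x^*-z^*,z-x\ra\le\eps.
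\end{equation}
Hence $\|z-x\|<r$. Near $z$, therefore, $\psi$ equals
$(s-\delta)\|\cdot-x\|+\delta\|\cdot-z\|$, which is $s$-Lipschitz. So its
subgradient $x^*-z^*$ has norm at most $s$.

\smallbreak
(b) Let $(x_n,x_n^*)\in\del f$ be given by (a) for
$r=\sqrt{\lambda^{-1}\eps}+1/n$ and $s=\sqrt{\lambda\eps}+1/n$. Then $x-x_n$
and $x^*-x_n^*$ lie within $1/n$ of $\sqrt{\lambda^{-1}\eps}\,B_X$ and
$\sqrt{\lambda\eps}\,B_{X^*}$ respectively. This proves the second claim. For
the first, pass to a subsequence along which both norms converge.
\end{proof}

\section{Extension}

Prox-boundedness served above only to make $f-x^*+p$ bounded below. We now show
that it is automatic as soon as $(\del f)^\eps$ is nonempty. We repeat the
argument in a neighbourhood of a segment, where a lower bound comes from
compactness, and replace the quadratic term by a multiple of the distance to
the segment. This way of localizing is familiar from mean value inequalities;
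see, e.g., the proof of \cite[Theorem 2.1]{JL14}.

\begin{proposition}\label{minorant}
Let $f:X\to\Rex$ be proper and \lsc. Let $\eps\ge0$, $(x,x^*)\in(\del f)^\eps$
and $g:=f-x^*$. If $r,s>0$ and $rs>\eps$, then
\begin{equation}\label{cone}
\inf g(x+rB_X)\le g(y)+s\|y-x\|\quad\text{for all }y\in X.
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $y\in\dom f$. Let $d$ be the distance function to the
segment $[x,y]$; it is convex and Lipschitz. As $g$ is \lsc\ and $[x,y]$ is
compact, there is a real $m$ such that the open set $\{g>m\}$ contains $[x,y]$.
This set then contains $U:=\{d\le\eta\}$ for some $\eta>0$. Choose
$L,\delta>0$ with
$$
m+L\eta>g(y)+s\|y-x\|\quad\text{and}\quad(s-\delta)r>\eps.
$$
Put $p:=s\|\cdot-x\|+Ld$, and let $h:=g+p$ on $U$ and $h:=+\infty$ elsewhere.
The Variational Principle gives $z\in U\cap\dom f$ which minimizes $g+\psi$ on
$U$, where $\psi:=p+\delta\|\cdot-z\|$, and which satisfies
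\begin{equation}\label{descent}
g(z)+Ld(z)\le h(z)\le h(y)=g(y)+s\|y-x\|<m+L\eta.
\end{equation}
Since $g(z)>m$, we get $d(z)<\eta$, so $z$ is interior to $U$. The Separation
Principle thus yields $z^*\in\del f(z)$ with $x^*-z^*\in\del\psi(z)$. As in
(\ref{key}),
$$
(s-\delta)\|z-x\|\le\psi(z)-\psi(x)\le\la x^*-z^*,z-x\ra\le\eps.
$$
Hence $z\in x+rB_X$, while $g(z)\le g(y)+s\|y-x\|$ by (\ref{descent}).
\end{proof}

\begin{theorem}\label{general}
Let $f:X\to\Rex$ be proper and \lsc. If $(\del f)^\eps\ne\emptyset$ for some
$\eps\ge0$, then $f$ is prox-bounded with $\lambda_f=0$. Consequently,
Theorem \ref{main} holds for every proper \lsc\ $f$. In particular, for all
$\lambda>0$ and $\eps\ge0$,
$$
(\del f)^\eps\subset\cl\left(\del f+\sqrt{\lambda^{-1}\eps}\,B_X\times
\sqrt{\lambda\eps}\,B_{X^*}\right).
$$
\end{theorem}

\begin{proof}
Let $(x,x^*)\in(\del f)^\eps$. By lower semicontinuity, there are $r>0$ and a
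real $m$ such that $f-x^*\ge m$ on $x+rB_X$. Taking $s>\eps/r$ in (\ref{cone}),
we obtain
$$
f(y)\ge m-s\|x\|-(s+\|x^*\|)\|y\|\quad\text{for all }y\in X.
$$
So $f+(\mu/2)\|\cdot\|^2$ is bounded below for every $\mu>0$, and
Theorem \ref{main} applies.
\end{proof}

\noindent\textit{Final remark.}
When $\eps=0$, inequality (\ref{cone}) is available for all $r,s>0$. Letting
$r\to0$, using lower semicontinuity, and then letting $s\to0$, we find that $x$
minimizes $f-x^*$. The Separation Principle gives $x^*\in\del f(x)$. We thus
recover the inclusion $(\del f)^0\subset\del f$ of \cite[Theorem 3.4]{JL14},
with no closure, and for convex $f$ the maximal monotonicity of $\del f$.

\begin{thebibliography}{9}

\bibitem{BR65}
A. Br{\o}ndsted and R. T. Rockafellar.
On the subdifferentiability of convex functions.
\textit{Proc. Amer. Math. Soc.}, 16:605--611, 1965.

\bibitem{Eke74}
I. Ekeland.
On the variational principle.
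\textit{J. Math. Anal. Appl.}, 47:324--353, 1974.

\bibitem{IZ16}
M. Ivanov and N. Zlateva.
Maximal monotonicity of the subdifferential of a convex function: a direct proof.
arXiv:1608.08861, 2016.

\bibitem{JL14}
F. Jules and M. Lassonde.
Subdifferential test for optimality.
\textit{J. Global Optim.}, 59(1):101--106, 2014.
Numbering as in arXiv:1212.0532.

\bibitem{Las15}
M. Lassonde.
Br{\o}ndsted-Rockafellar property of subdifferentials of prox-bounded functions.
\textit{J. Convex Anal.}, 22(2):485--492, 2015.
Numbering as in arXiv:1306.5466.

\bibitem{Roc70}
R. T. Rockafellar.
On the maximal monotonicity of subdifferential mappings.
\textit{Pacific J. Math.}, 33:209--216, 1970.

\bibitem{Sim91}
S. Simons.
The least slope of a convex function and the maximal monotonicity of its
subdifferential.
\textit{J. Optim. Theory Appl.}, 71(1):127--136, 1991.

\bibitem{Sim99}
S. Simons.
Maximal monotone multifunctions of Br{\o}ndsted-Rockafellar type.
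\textit{Set-Valued Anal.}, 7(3):255--294, 1999.

\bibitem{SW15}
S. Simons and X. Wang.
Ubiquitous subdifferentials, $r_L$-density and maximal monotonicity.
\textit{Set-Valued Var. Anal.}, 23:631--642, 2015.
Numbering as in the preprint \textit{Weak subdifferentials, $r_L$-density and
maximal monotonicity}, arXiv:1412.4386.

\end{thebibliography}

\end{document}
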